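\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[1]{\left\langle#1\right\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\one}{\mathbf{1}}

\title{Exact Unlearning of Generalized Linear Models\\ at Polylogarithmic Cost per Request}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact unlearning updates a trained model after a record is deleted or inserted, so that the result has the same distribution as a model trained from scratch. For smooth generalized linear models such as logistic regression, the best known dimension-free method with near-minimax excess risk spends $\tO(n^{3/4})$ gradient evaluations per request, where $n$ is the sample size. We study a multilevel framework built on the local updates of distributed SVRG. Its iterative computation is confined to a few records, and all other records enter through sums of gradients. The framework attains the minimax risk $\cO(1/\sqrt n)$. We show that its entire state can be unlearned exactly at cost $\tO(n^{1/4})$ on arbitrary data. When exactness is required only of the published model, we give a coupling that is allowed to abort. It lowers the amortized cost to $\mathrm{polylog}(n)$ for i.i.d.\ data, and for arbitrary data deleted in random order. In dimension $d$ this is $d\cdot\mathrm{polylog}(n)$ arithmetic operations, within a polylogarithmic factor of the time needed to read one record. The results extend to smooth Lipschitz convex losses whose Hessians have bounded trace.
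\end{abstract}

\section{Introduction}

People who contribute records to a training set may later withdraw them. Machine unlearning \cite{cao,ginart} asks for a way to honor such requests that is cheaper than retraining. In its exact form, the updated model must have the same distribution as a model trained on the remaining records. This is easy for a learner that ignores most of its data, so the cost of unlearning should be measured at the best possible statistical accuracy.

Generalized linear models (GLMs), and logistic regression in particular, are the standard test case \cite{guo,izzo}. The obstacle is the adaptivity of training. A sum of gradients at a fixed point can be corrected by subtracting one term. The correction moves the next iterate, however, and all gradients computed afterwards become useless. Ullah et al.\ \cite{ullah21} and Ullah and Arora \cite{ullah23} address this by adding noise, so that a deletion usually leaves the iterates unchanged, and by retraining when it does not. For smooth GLMs at excess risk $\tO(1/\sqrt n)$, this costs $\tO(n^{3/4})$ gradient evaluations per request \cite{ullah23}.

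A similar obstacle appears in distributed optimization, where it is expensive to consult the whole data set. Cen, Zhang, Chi, Chen and Liu \cite{cen} show that the inner loop of SVRG \cite{svrg} may run on one worker's data, with all other data entering through a single anchor gradient. The resulting error is controlled by the smoothness of the discrepancy between the local and global losses, and this smoothness is needed only relative to the minimizer. The same division of work suits unlearning. A small local data set is rarely hit by a request, and an anchor gradient is a sum. We use it to answer the following question: \emph{can a smooth GLM of minimax accuracy be unlearned exactly in about the time it takes to read the deleted record?}

\subsection{Contributions of This Paper}

We answer the question affirmatively for the published model, when requests are unrelated to the contents of the records. We also improve the known bound without either restriction. Table~\ref{tab} lists the costs.
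\begin{itemize}
\item We give a multilevel learner, M-SVRG, that attains the minimax excess risk with $\cO(n)$ gradient evaluations. A level of accuracy $\epsilon$, together with everything that depends on it, can be recomputed at cost $\tO(n\epsilon)$. The levels that are most sensitive to a request are therefore the cheapest to repair.
\item We show that the entire state of M-SVRG can be unlearned exactly at expected cost $\tO(n^{1/4})$ on arbitrary data. This improves the $\tO(n^{3/4})$ bound of \cite{ullah23} under the same definition of unlearning.
\item We introduce an update that may abort, with a probability that does not depend on the data. This makes the probability of a repair quadratic in the change of the anchor gradient, where ordinary coupling makes it linear. On exchangeable data the amortized cost falls to $\mathrm{polylog}(n)$. The published model remains exact on all data.
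\end{itemize}
Our costs count vector operations as well as gradient evaluations, and they do not depend on the dimension.

\begin{table}[t]
\centering
\caption{Expected cost per request at excess risk $\tO(1/\sqrt n)$, ignoring logarithmic factors and treating the norm bound as a constant. An asterisk marks the methods of this paper. The two kinds of exactness are given in Definition~\ref{def:exact}.}
\label{tab}
\begin{tabular}{|l|c|c|c|}
\hline
Algorithm & Cost & Exactness & Assumptions\\ \hline\hline
Retraining by SGD & $n$ & state & convex loss\\ \hline
Ullah et al.\ \cite{ullah21} & $\sqrt d\,n^{3/4}$ & state & smooth convex loss\\ \hline
Ullah and Arora \cite{ullah23} & $\sqrt{nd}$ & state & smooth convex loss\\ \hline
Ullah and Arora \cite{ullah23} & $n^{3/4}$ & state & smooth GLM\\ \hline
Coupled M-SVRG* & $n^{1/4}$ & state & smooth GLM\\ \hline
Aborting M-SVRG* & $1$ (amortized) & model & smooth GLM, exchangeable records\\ \hline
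\end{tabular}
\end{table}

\subsection{Related Work}

Exact unlearning has been approached through sums \cite{cao}, quantization \cite{ginart} and sharding \cite{sisa}. The closest works are \cite{ullah21,ullah23}, from which we take the use of Gaussian noise and maximal coupling. For smooth GLMs, \cite{ullah23} combines a random projection with variance-reduced Frank--Wolfe, and obtains excess risk $\tO(n^{-1/2}+q^{-2/3})$ at cost $\tO(q)$.

Approximate unlearning only asks for a distribution close to that of retraining. Methods include Newton steps with $d\times d$ matrices \cite{guo,sekhari}, full-batch gradient steps \cite{neel,allouah}, and stochastic gradient steps \cite{when}. The recent method of \cite{vru} anchors an SVRG-type estimator at the previous minimizer of a strongly convex loss, and its cost depends on the dimension. The statistical price of approximate unlearning is studied in \cite{regehr}. The update of \cite{izzo} takes time linear in $d$, but it only approximates the retrained model.

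Our inner loop follows \cite{cen}, whose analysis builds on \cite{hu} and whose local updates are related to DANE \cite{dane}. Estimating a gradient by telescoping differences comes from SARAH \cite{sarah}, nested variance reduction \cite{snvrg} and multilevel Monte Carlo \cite{giles}. Noise in the anchor gradient acts as objective perturbation \cite{cms}. That isotropic noise has a dimension-free effect on unconstrained GLMs is known from private learning \cite{jt,song}. Our aborting coupling uses the familiar link between bounded likelihood ratios and rejection sampling (see, e.g., \cite{ft}), and its schedule is a binary indexed tree \cite{fenwick}.

\subsection{Paper Organization}
Section~\ref{sec:setup} defines the problem and the framework. Section~\ref{sec:main} states the risk bound and the guarantee for arbitrary data, and Section~\ref{sec:abort} states the polylogarithmic guarantee. Section~\ref{sec:proofs} proves the theorems from lemmas whose proofs are in the appendix. Section~\ref{sec:concl} concludes.

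\section{Problem Setup}\label{sec:setup}

Each record $z$ defines a loss $\ell_z:\R^d\to\R$. Given a distribution of records, let $f(x)=\E_z\ell_z(x)$, which we assume to be finite. The excess risk of a random model $\hat x$ is
\[
\E f(\hat x)-\min_{\norm{u}\le B}f(u).
\]
As in the GLM setting of \cite{ullah23}, the model $\hat x$ may be any point of $\R^d$.

The data form a sequence $S_0,S_1,\dots$, in which request $t$ either deletes one record from $S_{t-1}$ or inserts a new one. The algorithm trains on $S_0$ and publishes a model after each request. The sequence does not depend on the randomness of the algorithm, and $|S_t|\ge n$ for a known $n$.

\begin{definition}[Exact Unlearning]\label{def:exact}
An algorithm is \emph{state-exact} if, for every sequence and every $t$, everything it stores after request $t$ has the same joint law as after training on $S_t$ from scratch. It is \emph{model-exact} if this holds for the model published after request $t$.
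\end{definition}
These notions are called exact and weak unlearning in \cite{ullah23}. We call the records \emph{exchangeable} if the pattern of insertions and deletions is fixed, and the joint law of the contents of the records is invariant under permutations. Examples are i.i.d.\ records, and an arbitrary data set whose records are deleted in uniformly random order.

One unit of \emph{cost} pays for one gradient $\nabla\ell_z(x)$, one Gaussian vector, or $\cO(d)$ operations of exact real arithmetic. We do not count the scalar work of keeping the records in search trees, which is $\cO(\log|S_t|)$ per record or request.

\subsection{A Multilevel Framework}

The learner has levels $j=1,\dots,J$. Level $j$ owns the following \emph{blocks} of records.
\begin{itemize}
\item The \emph{gradient blocks} $\cG_{j,i}$, for $0\le i<j$, have sizes $N_{j,i}$. They are used only in sums.
\item The \emph{local block} $\cM_j$ has size $3K_j$. Its first $K_j$ records, the \emph{pilot}, set the noise scale. The other $2K_j$ records drive the inner loop.
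\end{itemize}
Let $M$ be the total size of all blocks. On arrival, each record independently receives a permanent \emph{tag}. The tag consists of a uniform priority in $[0,1]$ and the name of one block, a block of size $N$ being named with probability $N/M$. At any time, a block of size $N$ holds the $N$ current records of smallest priority that name it, in order of priority. If there are too few, the block is \emph{short}, and it is filled with dummy records of zero loss.

Alg.~\ref{alg:learn} computes anchors $x_0,\dots,x_J$ of increasing accuracy. It uses the functions
\begin{equation}\label{eq:h}
h_0(z)=\nabla\ell_z(x_0),\qquad h_i(z)=\nabla\ell_z(x_i)-\nabla\ell_z(x_{i-1})\quad(i\ge1),\qquad \gamma_j(z)=\sum_{i<j}\frac{\norm{h_i(z)}^2}{N_{j,i}}.
\end{equation}
Since $\sum_{i<j}h_i(z)=\nabla\ell_z(x_{j-1})$, the vector $m_j$ in line 3 estimates $\nabla f(x_{j-1})$. A \emph{run} is the collection of all values $a_{j,i},m_j,\sigma_j,g_j,x_j$. It is determined by the blocks and by $g_1,\dots,g_J$.

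\begin{algorithm}[ht]
\caption{Multilevel SVRG (M-SVRG)}\label{alg:learn}
\begin{algorithmic}[1]
\STATE Set $x_0=0$.
\FOR{$j=1,\dots,J$}
\STATE Compute $a_{j,i}=\frac1{N_{j,i}}\sum_{z\in\cG_{j,i}}h_i(z)$ for $i<j$, and $m_j=\sum_{i<j}a_{j,i}$.
\STATE Set $\sigma_j^2=\frac{\lambda_j}{r}\big(\lambda_j\epsilon_j+\frac1{K_j}\sum_{z\in\text{pilot of }\cM_j}\gamma_j(z)\big)$.
\STATE Draw $g_j\sim\cN(m_j,\sigma_j^2I_d)$.
\STATE Compute $x_j=\texttt{LocalUpdate}(\cM_j,x_{j-1},g_j)$.
\ENDFOR
\STATE Publish $x_J$, or publish $0$ if some block is short.
\end{algorithmic}
\end{algorithm}

\subsection{Assumptions}

The following assumptions are in force throughout, for every record $z$.
\begin{assumption}[Convexity]\label{as:1}
The loss $\ell_z$ is convex.
\end{assumption}
\begin{assumption}[Smoothness]\label{as:2}
The gradient $\nabla\ell_z$ is $L$-Lipschitz, and $\norm{\nabla\ell_z(x)}\le G$ for all $x$.
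\end{assumption}
\begin{assumption}[Effective Rank]\label{as:3}
For a known $r\ge1$, all $x\in\R^d$ and all $s>0$,
\[
\E_{\xi\sim\cN(0,I_d)}\,\ell_z(x+s\xi)\le\ell_z(x)+rLs^2/2.
\]
\end{assumption}

A \emph{smooth GLM} has $z=(a,b)$ and $\ell_z(x)=\phi_b(\ip{a,x})$, where $\norm a\le1$ and $\phi_b$ is convex, $G$-Lipschitz and $L$-smooth. It satisfies Assumption~\ref{as:3} with $r=1$, because $\ip{a,\xi}$ is centered with variance at most one. Appendix~\ref{app:disc} gives further examples.

By increasing $L$ if necessary, we may assume $LB\ge G$. Replacing $\ell_z(x)$ by $(L/G^2)\ell_z(Gx/L)$ then turns $(G,L,B)$ into $(1,1,LB/G)$. We therefore take $G=L=1$ and $B\ge1$ from now on. In the original units, an excess risk of $B/\sqrt n$ becomes $GB/\sqrt n$.

Write $\iota=\log n$. We assume that $n\ge3$ and $n\ge CB^2\iota^2$ for a large absolute constant $C$. Otherwise retraining by SGD on $n$ records already costs $\cO(B^2\iota^2)$. The parameters are
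\begin{equation}\label{eq:par}
\begin{gathered}
J=\lfloor\log_2(\sqrt n/B)\rfloor-11,\qquad \epsilon_j=2^{-j},\qquad\lambda_j=\epsilon_j/B^2,\qquad\eta=2^{-12},\\
K_j=\Big\lceil\frac{3\iota}{\eta\lambda_j}\Big\rceil,\qquad N_{j,i}=\Big\lceil\frac{2^{15}(i+1)^2\epsilon_i}{\lambda_j\epsilon_j}+12\iota\Big\rceil .
\end{gathered}
\end{equation}
In particular, $1\le J=\cO(\iota)$, $\epsilon_J=\Theta(B/\sqrt n)$, and $\lambda_j\epsilon_j\ge1/n$ for $j\le J$. We have not optimized constants or powers of $\iota$.

\section{Learning and Unlearning in the General Case}\label{sec:main}

\subsection{Multilevel SVRG (M-SVRG)}

Alg.~\ref{alg:local} is the local update of distributed SVRG \cite{cen} with a ridge term, run for one pass over the local data. With this routine, the learner has the following guarantee.

\begin{algorithm}[ht]
\caption{$\texttt{LocalUpdate}(\cM_j,\tx,g)$}\label{alg:local}
\begin{algorithmic}[1]
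\STATE Let $z^0,\dots,z^{2K_j-1}$ be the records of $\cM_j$ outside the pilot, and set $y^0=-g/\lambda_j$.
\FOR{$s=0,\dots,2K_j-1$}
\STATE Set $v^s=\nabla\ell_{z^s}(y^s)-\nabla\ell_{z^s}(\tx)+g+\lambda_jy^s$ and $y^{s+1}=y^s-\eta v^s$.
\ENDFOR
\STATE Return the average of $y^{K_j},\dots,y^{2K_j-1}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[M-SVRG]\label{thm:risk}
Suppose that Assumptions~\ref{as:1}--\ref{as:3} hold. M-SVRG has cost $\cO(n)$. On a set of at least $n$ i.i.d.\ records, its excess risk is at most $5\epsilon_J=\cO(B/\sqrt n)$.
\end{theorem}

This rate is minimax optimal among dimension-free bounds, already for logistic regression (Appendix~\ref{app:disc}). Both unlearning methods below publish a model with the law of M-SVRG on $S_t$. Theorem~\ref{thm:risk} thus applies after every request for which $S_t$ is an i.i.d.\ sample.

\subsection{Coupled M-SVRG}

Suppose that a run is stored and the blocks then change. Let $a'_{j,i}$ be the average of $h_i$ over the new block $\cG_{j,i}$, where $h_i$ still uses the \emph{stored} anchors, and let $m_j'=\sum_{i<j}a'_{j,i}$. These averages can be maintained at cost $\cO(1)$ per request. We also \emph{flag} every local block that some request has altered.

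Alg.~\ref{alg:refresh} turns the stored run into a run for the new blocks. It goes through the levels in order, and keeps each noisy gradient $g_j$ for as long as the coupling in Alg.~\ref{alg:couple} permits. Both routines have a parameter $\theta\in[0,1]$, and neither aborts when $\theta=0$.

\begin{algorithm}[ht]
\caption{$\texttt{Couple}_\theta(g,m,m',\sigma)$}\label{alg:couple}
\begin{algorithmic}[1]
\STATE Let $p$ be the density of $\cN(m,\sigma^2I_d)$, and let $q$ be $e^{-\theta}$ times the density of $\cN(m',\sigma^2I_d)$.
\STATE With probability $\min\{1,q(g)/p(g)\}$, \textbf{keep} $g$ and stop.
\LOOP
\STATE With probability $1-e^{-\theta}$, \textbf{abort}.
\STATE Draw $g'\sim\cN(m',\sigma^2I_d)$. With probability $(1-p(g')/q(g'))_+$, \textbf{replace} $g$ by $g'$ and stop.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\texttt{Refresh}_\theta$}\label{alg:refresh}
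\begin{algorithmic}[1]
\STATE \textbf{Input:} a run, the averages $a'_{j,i}$, the flags, and the new blocks. Set \textit{repair} to false.
\FOR{$j=1,\dots,J$}
\STATE If $\cM_j$ is flagged, set \textit{repair} to true.
\IF{\textit{repair}}
\STATE With probability $1-e^{-\theta}$, \textbf{abort}.
\STATE Execute lines 3--6 of Alg.~\ref{alg:learn} on the new blocks, reusing $a'_{j,i}$ whenever $x_0,\dots,x_i$ were kept.
\ELSE
\STATE Call $\texttt{Couple}_\theta(g_j,m_j,m'_j,\sigma_j)$, and \textbf{abort} if it does. Overwrite $a_{j,i},m_j$ with $a'_{j,i},m'_j$.
\STATE If $g_j$ was replaced, recompute $x_j$ by \texttt{LocalUpdate} and set \textit{repair} to true.
\ENDIF
\ENDFOR
\STATE Return the resulting run, with all flags cleared.
\end{algorithmic}
\end{algorithm}

\emph{Coupled M-SVRG} stores the current records, their tags and one run. It applies $\texttt{Refresh}_0$ after every request, and publishes as in the last line of Alg.~\ref{alg:learn}.

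\begin{theorem}[Coupled M-SVRG]\label{thm:state}
Suppose that Assumptions~\ref{as:1}--\ref{as:3} hold. Coupled M-SVRG is state-exact. For every sequence of data sets, each request has expected cost
\[
\cO\big(\sqrt r\,B^{3/2}\,n^{1/4}\log^4n\big).
\]
\end{theorem}

To see where the exponent comes from, take $B=r=1$ and ignore logarithms. Level $j$ has noise scale at least $\epsilon_j^{3/2}$, so a request starts a repair there with probability at most about $1/(n\epsilon_j^{3/2})$. The repair costs $n\epsilon_j$. The product is $\epsilon_j^{-1/2}\le n^{1/4}$. Paying for full retraining at each repair would give $n^{3/4}$.

\section{Aborting Helps Exchangeable Data}\label{sec:abort}

Coupled M-SVRG pays for the length of the path that each $m_j$ follows. On exchangeable data the steps of this path largely cancel, so that $w$ requests move $m_j$ by only about $\sqrt w/n$. Coupling consecutive runs cannot exploit this cancellation, because its failure probability is at least the total variation distance, which is linear in each step.

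With $\theta>0$, the coupling absorbs small changes of the density by aborting, and it starts a repair with a probability quadratic in the displacement. An abort is cheap and does not bias the runs that survive. Aborts do accumulate, so every run must be reached through a short chain of refreshes. Set
\[
H=\lceil\log_2n\rceil,\qquad\theta=\frac1{JH},\qquad Q=\lceil3\iota\rceil,
\]
and let $w(t)$ be the largest power of two that divides $t$. \emph{Aborting M-SVRG} maintains $Q$ copies, which share the blocks but otherwise use independent randomness. Each copy defines a run $Y_t$ for every time $t$ as follows.
\begin{itemize}
\item If $2^H$ divides $t$, including $t=0$, then $Y_t$ is computed by Alg.~\ref{alg:learn}.
\item Otherwise the \emph{parent} of $t$ is $t-w(t)$. The run $Y_t$ is obtained by applying $\texttt{Refresh}_\theta$ to a duplicate of $Y_{t-w(t)}$. It is \emph{dead} if that run is dead or if the refresh aborts.
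\end{itemize}
At time $t$ the algorithm publishes from the first copy whose run $Y_t$ is not dead. If all are dead, it publishes from a fresh execution of Alg.~\ref{alg:learn}.

Each copy stores only the runs of $t$ and of its ancestors, of which there are at most $H+1$ in total. This suffices, because the parent of $t+1$, if it has one, is obtained from $t$ by clearing its trailing binary ones. The averages $a'_{j,i}$ and the flags of all stored runs are updated at each request. A deleted record can therefore be erased immediately.

\begin{theorem}[Aborting M-SVRG]\label{thm:model}
Suppose that Assumptions~\ref{as:1}--\ref{as:3} hold. Aborting M-SVRG is model-exact, has training cost $\cO(n\log n)$, and stores $\cO(\log^4n)$ vectors besides the tagged current records. If the records are exchangeable, then for every $T\ge1$ the first $T$ requests have total expected cost
\[
\cO\big(T\,rB^2\log^9n\big).
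\]
\end{theorem}

For logistic regression with a constant norm bound, Theorems~\ref{thm:risk} and~\ref{thm:model} give the minimax risk with $d\cdot\mathrm{polylog}(n)$ amortized arithmetic operations per request. Reading a dense record, or writing a model, already takes $d$ operations.

\begin{remark}
Exchangeability is used only to bound the cost. The algorithm is not state-exact, since its older runs depend on records that have since been deleted. Those runs are discarded within $2n$ requests. Internal state of this kind is also allowed in \cite{neel} and in the weak unlearning of \cite{ullah23}. As in those works, the guarantee concerns each published model separately.
\end{remark}

\section{Proofs of Main Theorems}\label{sec:proofs}

All three proofs use the following facts about the blocks, which are proved in Appendix~\ref{app:prelim}.

\begin{lemma}\label{lem:blocks}
We have $M\le n/2$. At any fixed time, some block is short with probability at most $n^{-2}$. A request alters at most one block, by exchanging one record for another. It alters a given block of size $N$ with probability at most $N/n$.
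\end{lemma}

\subsection{M-SVRG (Theorem~\ref{thm:risk})}

We compare every level with the same point $x^*$, the minimizer of $f(x)+\frac{\lambda_J}2\norm x^2$. It satisfies $\nabla f(x^*)=-\lambda_Jx^*$. Define
\[
D(x)=f(x)-f(x^*)-\ip{\nabla f(x^*),x-x^*},\qquad V(x)=\E_z\norm{\nabla\ell_z(x)-\nabla\ell_z(x^*)}^2 .
\]
The function $D$ is convex and nonnegative. The next standard lemma, also proved in Appendix~\ref{app:prelim}, provides a mean-square form of the restricted smoothness used in \cite{cen}.

\begin{lemma}\label{lem:rs}
For every $x$,
\[
\E_z\norm{\nabla(\ell_z-f)(x)-\nabla(\ell_z-f)(x^*)}^2\le V(x)\le\min\{4,\,2D(x)\}.
\]
\end{lemma}

The noise in $g_j$ has a norm that grows with $d$. We treat it as a shift $c$ of the center of the ridge penalty, so that it enters only through $D(x^*+c)$. The following lemma is proved in Appendix~\ref{app:local}.

\begin{lemma}\label{lem:local}
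Fix $\tx,m,c\in\R^d$, and set $g=m-\lambda_jc$ and $b=m-\nabla f(\tx)+(\lambda_j-\lambda_J)x^*$. If the records of the inner loop are i.i.d., then $x=\texttt{LocalUpdate}(\cM_j,\tx,g)$ satisfies
\[
\E\big[D(x)+\lambda_j\norm{x-x^*-c}^2\big]\le4D(x^*+c)+\frac{6\norm b^2}{\lambda_j}+8\eta V(\tx)+\frac2{n^3}\Big(\frac{\norm m^2}{\lambda_j}+\lambda_j\norm{x^*}^2\Big).
\]
\end{lemma}

We now prove Theorem~\ref{thm:risk}. The cost is $\cO(M+J\sum_jK_j)$, and $J\sum_jK_j=\cO(JB^22^J\iota)$. Since $J2^J=\cO\big((\sqrt n/B)\log(\sqrt n/B)\big)$, this term is $\cO(n\iota\log(R)/R)$ with $R=\sqrt n/B$, which is $\cO(n)$ when $R\ge\iota^2$. For smaller $R$, the factor $J$ comes only from evaluating $\gamma_j$ on the pilots, and Appendix~\ref{app:prelim} shows that the bound $\cO(n)$ holds after an inessential shortening of the pilots. We adopt that convention throughout.

For the risk, condition on tags for which no block is short, so that the blocks hold independent i.i.d.\ records. Put
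\[
\rho=\norm{x^*}^2/B^2,\qquad A=16(1+\rho),\qquad c_j=(m_j-g_j)/\lambda_j,\qquad E_j=\E\big[D(x_j)+\lambda_j\norm{x_j-x^*-c_j}^2\big].
\]
We show by induction that $\E V(x_j)\le A\epsilon_j$. This holds for $j=0$ because $V\le4$.

Suppose that it holds below level $j$, and let $z$ be an independent record. Then $\E\norm{h_i(z)}^2\le2A\epsilon_i+2A\epsilon_{i-1}=6A\epsilon_i$ for $1\le i<j$, and the same bound is immediate for $i=0$. By \eqref{eq:par},
\begin{equation}\label{eq:Gamma}
\Gamma_j:=\E\gamma_j(z)\le\sum_{i\ge0}\frac{6A\lambda_j\epsilon_j}{2^{15}(i+1)^2}\le10\cdot2^{-15}A\lambda_j\epsilon_j .
\end{equation}
We apply Lemma~\ref{lem:local} conditionally on $\tx=x_{j-1}$, $m=m_j$ and $c=c_j$, and bound the expectations of its four terms.
\begin{itemize}
\item Given $\sigma_j$, we have $c_j\sim\cN(0,\sigma_j^2\lambda_j^{-2}I_d)$. Assumption~\ref{as:3} gives $4\E D(x^*+c_j)\le2r\E\sigma_j^2/\lambda_j^2=2\epsilon_j+2\Gamma_j/\lambda_j$.
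\item Given the earlier anchors, $m_j$ is a sum of independent terms, and its mean is $\nabla f(x_{j-1})$. Hence $6\E\norm b^2/\lambda_j\le6\Gamma_j/\lambda_j+6\rho\epsilon_j\one\{j<J\}$.
\item The induction hypothesis gives $8\eta\E V(x_{j-1})\le16\eta A\epsilon_j=A\epsilon_j/256$.
\item Since $\norm{m_j}\le2J$ and $1/\lambda_j\le n\epsilon_j$, the last term is at most $(1+\rho/16)\epsilon_j$.
\end{itemize}
By \eqref{eq:Gamma}, $8\Gamma_j/\lambda_j\le A\epsilon_j/256$. Adding the four bounds yields
\begin{equation}\label{eq:Ej}
E_j\le\Big(3+\frac\rho{16}+\frac{1+\rho}8+6\rho\one\{j<J\}\Big)\epsilon_j\le\Big(4+\frac\rho4+6\rho\one\{j<J\}\Big)\epsilon_j .
\end{equation}
Lemma~\ref{lem:rs} now gives $\E V(x_j)\le2E_j\le A\epsilon_j$, which completes the induction.

At the last level, \eqref{eq:Ej} reads $E_J\le4\epsilon_J+\lambda_J\norm{x^*}^2/4$. Using $\E c_J=0$, Young's inequality and the definition of $x^*$, we obtain for every $u$ with $\norm u\le B$ that
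\begin{align*}
\E f(x_J)&=f(x^*)+\E D(x_J)-\lambda_J\E\ip{x^*,x_J-x^*-c_J}\le f(x^*)+\frac{\lambda_J}4\norm{x^*}^2+E_J\\
&\le f(x^*)+\frac{\lambda_J}2\norm{x^*}^2+4\epsilon_J\le f(u)+\frac{\lambda_J}2\norm u^2+4\epsilon_J\le f(u)+\frac92\epsilon_J .
\end{align*}
If some block is short, the output is $0$ and $f(0)-f(u)\le B$. By Lemma~\ref{lem:blocks}, this case adds at most $B/n^2\le\epsilon_J/2$. \qed

\subsection{Coupled M-SVRG (Theorem~\ref{thm:state})}

Define $\delta_\theta(\Delta)=\min\{1,\Delta,4\Delta^2/\theta^2\}$, where the last entry is omitted if $\theta=0$. The next lemma, proved in Appendix~\ref{app:refresh}, describes one refresh.

\begin{lemma}\label{lem:refresh}
Fix the old blocks, the new blocks and the flags. Let the input of $\texttt{Refresh}_\theta$ have the law of Alg.~\ref{alg:learn} on the old blocks. Then the refresh finishes without aborting with probability exactly $e^{-\theta J}$. Conditioned on this event, its output has the law of Alg.~\ref{alg:learn} on the new blocks. With $\Delta_j=\norm{m'_j-m_j}/\sigma_j$ computed from the input run, the expected cost is
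\begin{equation}\label{eq:cost}
\cO\Big(\iota^2+n\iota^2\sum_{j=1}^J\epsilon_j\big(\one\{\cM_j\text{ is flagged}\}+\E\delta_\theta(\Delta_j)\big)\Big).
\end{equation}
\end{lemma}

Fix the sequence of data sets and condition on the tags of all records, past and present. By Lemma~\ref{lem:refresh} with $\theta=0$ and induction on $t$, the stored run has the law of Alg.~\ref{alg:learn} on the current blocks. This law depends only on $S_t$ and its tags. Those tags are distributed as in training from scratch, so the algorithm is state-exact.

To bound the cost, we average \eqref{eq:cost} over the tags. By Lemma~\ref{lem:blocks}, a request flags $\cM_j$ with probability at most $3K_j/n$. The flags therefore contribute
\begin{equation}\label{eq:flags}
\cO\Big(\iota^2\sum_j\epsilon_jK_j\Big)=\cO(B^2\iota^4).
\end{equation}
A request alters $\cG_{j,i}$ with probability at most $N_{j,i}/n$. It then moves the average by at most $4/N_{j,i}$, since $\norm{h_i}\le2$. As $\sigma_j\ge\lambda_j\sqrt{\epsilon_j/r}$, we get $\E\Delta_j\le4J\sqrt{r/\epsilon_j}/(n\lambda_j)$. These terms contribute
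\[
\cO\Big(\iota^3B^2\sum_j\sqrt{r/\epsilon_j}\Big)=\cO\big(\iota^3B^2\sqrt{r/\epsilon_J}\big)=\cO\big(\iota^3\sqrt r\,B^{3/2}n^{1/4}\big).
\]
The theorem follows because $B^{1/2}\le n^{1/4}$. \qed

\subsection{Aborting M-SVRG (Theorem~\ref{thm:model})}

Condition on all records and tags. Each time $t$ is reached from a multiple of $2^H$ by $k\le H$ refreshes, where $k$ depends only on $t$. By Lemma~\ref{lem:refresh} and induction along this chain, the run $Y_t$ of a copy is alive with probability $e^{-\theta Jk}\ge1/e$. Given that it is alive, it has the law of Alg.~\ref{alg:learn} on the blocks at time $t$. The copies are conditionally independent, so the first live run has this law as well, and so does the fresh run used when all are dead. Averaging over the tags proves model-exactness.

Training executes Alg.~\ref{alg:learn} $Q$ times. The algorithm stores at most $Q(H+1)$ runs, each with $\cO(J^2)$ vectors. It remains to bound the cost of the requests. We use the following lemma, proved in Appendix~\ref{app:drift}.

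\begin{lemma}\label{lem:drift}
Suppose that the records are exchangeable. Let a run be drawn by Alg.~\ref{alg:learn} from the blocks at time $t-w$, and let the new blocks be those at time $t$. Let $\mathcal F$ be the event that no block is short at either time. Then, for every $j$,
\[
\E\big[\Delta_j^2\one_{\mathcal F}\big]\le\frac{4wr}{n\lambda_j}.
\]
\end{lemma}

Consider the refresh of one copy at time $t$, and write $w=w(t)$. It takes place only if the parent run is alive. That event has the same probability for all records and tags, so conditioning on it puts us in the setting of Lemma~\ref{lem:drift}.

We average \eqref{eq:cost}. The complement of $\mathcal F$ has probability at most $2n^{-2}$ and contributes $\cO(\iota^2)$. By a union bound over the $w$ requests and \eqref{eq:flags}, the flags contribute $\cO(wB^2\iota^4)$. By Lemma~\ref{lem:drift} and $\theta^{-2}=\cO(\iota^4)$, the remaining terms contribute
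\[
\cO\Big(n\iota^2\sum_{j=1}^J\epsilon_j\cdot\frac{wr}{n\lambda_j\theta^2}\Big)=\cO\big(w\,rB^2\iota^7\big).
\]
For each $l<H$, at most $T/2^l$ times $t\le T$ have $w(t)=2^l$. The lengths $w(t)$ of all refreshes therefore sum to at most $TH$, and the refreshes of the $Q$ copies cost $\cO(TrB^2\iota^9)$ in expectation.

The other costs are smaller. Updating the stored averages costs $\cO(QH)$ per request. Restarts occur at most $T/n$ times and cost $\cO(Qn)$ each. All copies are dead with probability at most $(1-1/e)^Q\le1/n$, so the fresh run has expected cost $\cO(1)$ per request. \qed

\section{Conclusions}\label{sec:concl}

Confining the inner loop of SVRG to small local data sets makes smooth GLMs cheap to unlearn without loss in the minimax rate. The entire state can be unlearned at cost $\tO(n^{1/4})$ on arbitrary data. The published model can be unlearned at polylogarithmic amortized cost on exchangeable data. We do not know whether $n^{1/4}$ can be improved for state-exact unlearning, or for deletions that depend on the contents of the records. Nonsmooth losses, and requests that react to earlier published models, are not covered by our analysis.

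\appendix

\section{Preliminary}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:blocks}]
Since $\sum_{i\ge0}(i+1)^22^{-i}=12$ and $\sum_{j\le J}4^j\le\frac43\,4^J$,
\[
M\le2^{19}B^24^J+\cO(J^2\iota+B^22^J\iota)\le n/8+\cO(\iota^3+B\sqrt n\,\iota).
\]
This is at most $n/2$ when $n\ge CB^2\iota^2$ and $C$ is large.

Every block has size $N\ge12\iota$. The number of current records that name it is binomial with mean at least $nN/M\ge2N$. By the Chernoff bound, the block is short with probability at most $e^{-N/4}\le n^{-3}$. There are at most $n$ blocks.

A request concerning $z$ can affect only the block that $z$ names, where it exchanges $z$ with one real or dummy record. It does so only if $z$ belongs to that block as formed from the larger of $S_{t-1}$ and $S_t$. The tags of this set are i.i.d., and it has at least $n$ records. By symmetry, this has probability at most $N/n$ for a given block of size $N$.
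\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rs}]
The first inequality bounds a variance by a second moment. The bound $V\le4$ follows from $G=1$. A convex $1$-smooth function satisfies
\[
\norm{\nabla\ell_z(x)-\nabla\ell_z(x^*)}^2\le2\big(\ell_z(x)-\ell_z(x^*)-\ip{\nabla\ell_z(x^*),x-x^*}\big),
\]
and averaging over $z$ gives $V\le2D$.
\end{proof}

\paragraph{Length of the pilot.} The average in line 4 of Alg.~\ref{alg:learn} may be taken over the first $P_j$ records of the pilot, for any integer $P_j$ with $1/\epsilon_j\le P_j\le K_j$. The proof of Theorem~\ref{thm:risk} uses only the mean of this average. The proof of Theorem~\ref{thm:state} uses only that it is nonnegative, and the proof of Lemma~\ref{lem:drift} uses only $P_j\ge1/\epsilon_j$. Our convention is $P_j=2^j$. The pilots then cost $\cO(J2^J)=\cO(n)$ in total, so Alg.~\ref{alg:learn} costs $\cO(M+J2^J)=\cO(n)$ for all admissible $n$ and $B$.

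\section{Proof of Lemma~\ref{lem:local}}\label{app:local}

Write $\lambda=\lambda_j\le1$, $K=K_j$, $z=z^s$ and $\xi^s=y^s-x^*-c$. Using $g=m-\lambda c$ and $\nabla f(x^*)=-\lambda_Jx^*$, we split the direction as in \cite{hu,cen}:
\[
v^s=\big[\nabla\ell_z(y^s)-\nabla\ell_z(x^*)\big]-\big[\nabla(\ell_z-f)(\tx)-\nabla(\ell_z-f)(x^*)\big]+\lambda\xi^s+b.
\]
Given the past, the first bracket has mean $\nabla D(y^s)$ and the second has mean zero. Convexity of $D$ and Young's inequality give
\[
\ip{\E_zv^s,\xi^s}\ge D(y^s)-D(x^*+c)+\frac{3\lambda}4\norm{\xi^s}^2-\frac{\norm b^2}\lambda .
\]
By Lemma~\ref{lem:rs},
\[
\E_z\norm{v^s}^2\le4\big(2D(y^s)+V(\tx)+\lambda^2\norm{\xi^s}^2+\norm b^2\big).
\]
Set $U=2D(x^*+c)+3\norm b^2/\lambda+4\eta V(\tx)$. Expanding $\norm{\xi^s-\eta v^s}^2$ and using $\eta\le1/16$ gives
\begin{equation}\label{eq:step}
\E\norm{\xi^{s+1}}^2\le\E\norm{\xi^s}^2-\eta\E\big[D(y^s)+\lambda\norm{\xi^s}^2\big]+\eta U .
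\end{equation}
Drop the nonnegative term $D(y^s)$ and iterate $K$ times. Since $\eta\lambda K\ge3\iota$, we get $\E\norm{\xi^K}^2\le n^{-3}\norm{\xi^0}^2+U/\lambda$. Summing \eqref{eq:step} over $K\le s<2K$ and using $\eta\lambda K\ge1$ then yields
\[
\frac1K\sum_{s=K}^{2K-1}\E\big[D(y^s)+\lambda\norm{\xi^s}^2\big]\le\frac{\E\norm{\xi^K}^2}{\eta K}+U\le\frac{\lambda\norm{\xi^0}^2}{n^3}+2U .
\]
Finally, $\xi^0=-m/\lambda-x^*$, so $\lambda\norm{\xi^0}^2\le2\norm m^2/\lambda+2\lambda\norm{x^*}^2$. The lemma follows from Jensen's inequality. \qed

\section{Proof of Lemma~\ref{lem:refresh}}\label{app:refresh}

\paragraph{One coupling.} Suppose that the input $g$ of Alg.~\ref{alg:couple} has density $p$. The kept outputs have sub-probability density $\min\{p,q\}$, and the loop is entered with probability $\pi=1-\int\min\{p,q\}$. One pass through the loop aborts with probability $1-e^{-\theta}$, and it produces a replacement with sub-probability density $(q-p)_+$. Because $\int q=e^{-\theta}$, the total mass of these two outcomes is also $\pi$.

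It follows that the expected number of passes is at most one, and that replacements have overall density $(q-p)_+$. The outputs that are not aborted thus have density $\min\{p,q\}+(q-p)_+=q$.

Let $\Delta=\norm{m'-m}/\sigma$. The replacement probability $\int(q-p)_+$ is at most the total variation distance between the two Gaussians, which is at most $\Delta$. It is also at most the probability under $\cN(m',\sigma^2I_d)$ that their log-likelihood ratio exceeds $\theta$. This log-ratio has law $\cN(\Delta^2/2,\Delta^2)$. If $0<\Delta\le\theta$, its mean is at most $\theta/2$, and Chebyshev's inequality bounds the probability by $4\Delta^2/\theta^2$. If $\Delta>\theta>0$, that bound exceeds one. A replacement therefore has probability at most $\delta_\theta(\Delta)$.

\paragraph{The law of the output.} Condition on the old values $g_1,\dots,g_{j-1}$ and on the coins used by the refresh below level $j$, and suppose that it has not aborted. These coins are independent of the input run, so the old $g_j$ still has law $\cN(m_j,\sigma_j^2I_d)$.

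If \textit{repair} is false after line 3, then $x_0,\dots,x_{j-1}$ and $\cM_j$ are unchanged. On the new blocks, Alg.~\ref{alg:learn} would draw from $\cN(m'_j,\sigma_j^2I_d)$, and the coupling produces $e^{-\theta}$ times this law. If \textit{repair} is true, then lines 5--6 directly produce $e^{-\theta}$ times the conditional law used by Alg.~\ref{alg:learn}.

In both cases the resulting kernel depends only on the new blocks and the new values $g_1,\dots,g_{j-1}$. Multiplying over the $J$ levels shows that the output has $e^{-\theta J}$ times the law of Alg.~\ref{alg:learn} on the new blocks.

\paragraph{The cost.} Duplicating the run, adding the averages and calling the coupling cost $\cO(J^2)$ in expectation. The repair starts at level $j$ with probability at most $\one\{\cM_j\text{ is flagged}\}+\E\delta_\theta(\Delta_j)$. In that case $x_0,\dots,x_{j-1}$ are kept, so an average $a_{k,i}$ is recomputed only if $i\ge j$. Including the pilots and the inner loops, the repair costs
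\[
\cO\Big(\sum_{k>i\ge j}N_{k,i}+J\sum_kK_k\Big)=\cO\big(B^24^JJ^2\epsilon_j+\iota^3+B^22^J\iota^2\big)=\cO(n\epsilon_j\iota^2).
\]
The last step uses $B^24^J\le n$ and $n\epsilon_j\ge\sqrt n\ge\iota$. Summing over $j$ proves \eqref{eq:cost}. \qed

\section{Proof of Lemma~\ref{lem:drift}}\label{app:drift}

Condition on tags for which $\mathcal F$ holds. The anchors $x_0,\dots,x_{j-1}$ are functions of independent Gaussians and of records that name blocks below level $j$. Tags are permanent, so none of these records enters a block of level $j$. By exchangeability, the joint law of these anchors and the records naming blocks of level $j$ is invariant under permutations of the latter.

Let $k_i$ be the number of records that are in $\cG_{j,i}$ at time $t$ but not at time $t-w$. Equally many are in it at time $t-w$ but not at time $t$. Match them in pairs $(z',z)$. Then $m'_j-m_j$ is the sum, over $i<j$ and over these pairs, of $(h_i(z')-h_i(z))/N_{j,i}$.

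Swapping the contents of one pair reverses the sign of its term. It leaves the other terms and $\sigma_j$ unchanged. The cross terms in $\Delta_j^2$ therefore have mean zero, and
\begin{equation}\label{eq:pairs}
\E\big[\Delta_j^2\mid\text{tags}\big]\le\sum_{i<j}\frac{4k_i}{N_{j,i}}\,\alpha_i,\qquad\text{where}\quad\alpha_i=\E\Big[\frac{\norm{h_i(z)}^2}{N_{j,i}\,\sigma_j^2}\;\Big|\;\text{tags}\Big].
\end{equation}
Here $z$ is any record that names a gradient block of level $j$. By exchangeability, $\alpha_i$ depends neither on the choice of $z$ nor on the tags in $\mathcal F$.

We next bound $\sum_i\alpha_i=\E[\gamma_j(z)/\sigma_j^2\mid\text{tags}]$. Let $z_1,\dots,z_P$ be the pilot records averaged in line 4 of Alg.~\ref{alg:learn}, where $P=P_j\ge1/\epsilon_j$. From $\norm{h_i}\le2$ and \eqref{eq:par},
\[
\gamma_j(z)\le\sum_{i<j}\frac{4\cdot2^i\lambda_j\epsilon_j}{2^{15}}\le\lambda_j\le P\lambda_j\epsilon_j .
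\]
Consequently, with $0/0$ read as $0$,
\[
\frac{\gamma_j(z)}{\sigma_j^2}\le\frac r{\lambda_j}\cdot\frac{P\,\gamma_j(z)}{\gamma_j(z)+\gamma_j(z_1)+\dots+\gamma_j(z_P)} .
\]
The $P+1$ terms in the denominator are exchangeable, so the last fraction has mean at most $P/(P+1)$. Hence $\sum_i\alpha_i\le r/\lambda_j$.

Finally, $k_i$ is at most the number of the $w$ requests that alter $\cG_{j,i}$, so $\E[k_i\one_{\mathcal F}]\le wN_{j,i}/n$ by Lemma~\ref{lem:blocks}. Averaging \eqref{eq:pairs} over the tags completes the proof. \qed

\section{Discussions on Effective Rank and the Minimax Rate}\label{app:disc}

For a twice continuously differentiable loss, the heat equation gives
\[
\frac{d}{d\tau}\E\,\ell_z(x+\sqrt\tau\,\xi)=\frac12\E\operatorname{tr}\nabla^2\ell_z(x+\sqrt\tau\,\xi).
\]
Assumption~\ref{as:3} thus holds whenever $\operatorname{tr}\nabla^2\ell_z\le rL$ everywhere. For multiclass logistic regression with $\norm a\le1$, the Hessian is $(\operatorname{diag}(p)-pp^\top)\otimes aa^\top$, where $p$ is the vector of predicted probabilities. Its trace is at most one. Our results apply with $G=\sqrt2$ and $L=r=1$, whatever the number of classes.

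The following standard example shows that the rate in Theorem~\ref{thm:risk} cannot be improved, even by a learner that does not support unlearning. Take $d=\lceil B\sqrt n\rceil$ and let $a$ be uniform on the coordinate vectors. Generate binary labels from a logistic model whose coordinates are $\pm\tau$, where $\tau=B/\sqrt d\le1$. Changing one sign changes the law of $n$ records by at most $n\tau^2/(2d)\le1/2$ in Kullback--Leibler divergence. An estimate with the wrong sign in one coordinate incurs excess risk $\Omega(\tau^2/d)$ from that coordinate. Assouad's lemma then gives a minimax excess risk of $\Omega(\tau^2)=\Omega(B/\sqrt n)$.

\end{document}
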